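# Smart Predict-then-Optimize with Persistent Data: Consistency and Calibration without Symmetry or Correct Specification

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPO+ loss is the standard convex surrogate for decision error in the predict-then-optimize framework. Its known consistency guarantees require symmetric (or suitably balanced) noise and a hypothesis class containing the conditional mean. For time series, mixing has been assumed as well, so dependence appears as a further obstacle. We ask whether dependence can instead replace the first two conditions, and we show that it can. We consider cost vectors generated by a linear system at or near a unit root. The innovations need a Gaussian component, however small, and may otherwise be skewed and nonlinearly dependent. For every convex feasible region with nonempty interior and every fixed memory, the SPO+ autoregression fitted to one trajectory attains the best decision risk in its class, up to a factor tending to one. Its limit is a least squares predictor that does not depend on the feasible region. Calibration becomes linear, with the sharp universal constant $1/4$. In contrast, for every fixed stable coefficient, the risk ratio can be arbitrarily large.

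## 1 Introduction

Many decisions are made by forecasting the coefficients of an optimization problem and then solving it. For linear objectives, Elmachtoub and Grigas [1] proposed scoring a forecast by the regret of the resulting decision, called the SPO loss. They also introduced the convex surrogate SPO+, and proved that it is Fisher consistent when the conditional law of the cost is continuous and centrally symmetric. Under stronger forms of this assumption, Liu and Grigas [2] obtained calibration functions. These are quadratic for polyhedra and linear for strongly convex level sets, with constants depending on the region. Their risk bounds require the conditional mean to lie in the hypothesis class.

Neither condition can simply be dropped. Without symmetry, SPO+ can be inconsistent [4]. Xu et al. [5] recover identification of the mean at the population level under a balance condition on the optimization oracle. For misspecified classes, Gupta and Huang [6] obtain best-in-class decisions from nonconvex surrogates. They also point out that NP-hardness stands in the way of such a guarantee for a convex surrogate, unless the data have additional structure.

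Liu, Xu, He and Fang [3] brought SPO+ to time series through an autoregression with fixed memory. They extended the bounds of [2] to stationary $\beta$-mixing costs, keeping Gaussian noise and correct specification. Their bounds deteriorate as mixing slows. In this paper we show that slow mixing is itself the structure that makes the convex surrogate best-in-class.

A scalar calculation shows why. Take the feasible region $[-1,1]$ and a forecast $\hat y=\lambda(y-r)$ with $\lambda>1/2$. For each fixed error $r$,

$$\int_{\mathbb R}\ell_{\rm SPO}(\hat y,y)\,dy=r^2,\qquad \int_{\mathbb R}\ell_{\rm SPO+}(\hat y,y)\,dy=\frac{4\lambda^2}{2\lambda-1}\,r^2 .$$

A persistent cost process is almost uniformly spread on the scale of one innovation, so it carries out this integration. Both losses then become squared error, whatever the law of $r$, and the second is smallest at $\lambda=1$. Our main contributions are as follows.

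- We prove best-in-class consistency of empirical SPO+ minimization on one persistent trajectory, for every convex body, without symmetry or correct specification.
- We identify the optimal SPO and SPO+ risks, and prove asymptotically linear calibration with the sharp constant $1/4$.
- We show that consistency fails for every fixed stable coefficient. It also fails at the unit root if the linear class is replaced by all measurable predictors.

The concentration of information near a decision boundary under integrated regressors is known from binary choice models, through Park and Phillips [7] and Guerre and Moon [8]. Small-noise limits for binary prediction are studied in [9]. These works do not concern SPO+ or general feasible regions.

Section 2 formulates the problem and Section 3 describes the autoregression. Section 4 states the main results, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the appendices.

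**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. The relation $a_n\asymp b_n$ means that this ratio is bounded above and away from zero. The Hessian of a convex function is understood as a positive semidefinite matrix-valued measure.

## 2 Preliminaries and Problem Formulation

### 2.1 The SPO and SPO+ Losses

Let $S\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $w^*(y)\in\arg\min_{w\in S}y^\top w$ be any Borel selection. Put

$$h(y)=-\min_{w\in S}y^\top w,\qquad \sigma(y)=-w^*(y)\in\partial h(y),\qquad D(z,y)=h(z)-\sigma(y)^\top z .$$

The function $h$ is convex, Lipschitz and positively homogeneous, and $D\ge0$ is its Bregman divergence. The losses of [1] can be written as

$$\ell_{\rm SPO}(\hat y,y)=D(y,\hat y),\qquad \ell_{\rm SPO+}(\hat y,y)=D(2\hat y-y,y).$$

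The Bregman form of SPO+ is also recorded in [10].

### 2.2 Persistent Cost Processes

The costs $y_1,\dots,y_n$ follow

$$y_t=Ay_{t-1}+u_t,\qquad u_t=\omega_t+\zeta_t,\qquad y_0=0. \tag{1}$$

The law of $(u_t)$ is fixed, while $A=A_n$ may depend on $n$. The learner knows neither.

**Assumption 1 (Innovations).** The $\omega_t$ are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega\succ0$. The process $(\zeta_t)_{t\in\mathbb Z}$ is independent of $(\omega_t)$, centered, stationary and $\beta$-mixing. It has finite fourth moments, and its autocovariances and fourth-order cumulants are absolutely summable.

For example, $\zeta$ may be any centered i.i.d. sequence with four moments, or any centered function of a stationary, irreducible, aperiodic finite Markov chain. The summability conditions are used only through the standard consequence

$$\mathbb E\Big|\sum_jA_j\zeta_j\Big|^4\le C\Big(\sum_j\|A_j\|^2\Big)^2 \tag{2}$$

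for deterministic matrices $A_j$.

**Assumption 2 (Persistence).** There are a constant $C_0$ and integers $T=T_n\le n$ with $T\to\infty$ such that

$$\|A^j\|\le C_0e^{-j/T}\quad(0\le j\le n),\qquad \|A^{-j}\|\le C_0\quad(0\le j\le T).$$

With $T=n$, this covers $A=I$, every fixed complex-diagonalizable matrix with spectrum on the unit circle, and $A=I+A'/n$ for any fixed $A'$. It also covers the stable systems $A=\rho_nI$ with $\rho_n\uparrow1$ at any speed, by taking $T=\min\{n,\lceil(1-\rho_n)^{-1}\rceil\}$.

### 2.3 Problem Formulation

Fix a memory $l\ge1$ and stack the lags as $x_t=(y_{t-1},\dots,y_{t-l})$. As in [3], the risk of a deterministic matrix $M\in\mathbb R^{d\times dl}$ is

$$R_{{\rm SPO},n}(M)=\mathbb E\,\ell_{\rm SPO}(Mx_n,y_n),\qquad R^*_{{\rm SPO},n}=\inf_MR_{{\rm SPO},n}(M),$$

and likewise for SPO+. A fitted matrix is thus evaluated on an independent trajectory.

**Definition 1.** An estimator $\widehat M_n$ is *best-in-class consistent* if $R_{{\rm SPO},n}(\widehat M_n)/R^*_{{\rm SPO},n}\to1$ in probability.

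We use a ratio because the optimal risk itself tends to zero. Convergence of the difference would be a much weaker statement.

## 3 The Autoregressive Method

**SPO+ autoregression.** We study the estimator of [3] without modification or regularization:

$$\widehat M_n\in\arg\min_M\ \frac1{n-l}\sum_{t=l+1}^n\ell_{\rm SPO+}(Mx_t,y_t). \tag{3}$$

**The limiting predictor.** Let $Z_t=(u_{t-1},\dots,u_{t-l+1})$, which is empty if $l=1$, and let $W_t=(u_t,Z_t)$. Their covariance matrices $\Gamma_Z$ and $\Gamma$ are positive definite. Let $B^*Z_t$ be the least squares projection of $u_t$ on $Z_t$, and put

$$r_t=u_t-B^*Z_t,\qquad \Sigma=\operatorname{Cov}(r_t)\succ0 .$$

Since $Z_t$ is a linear function of $x_t$, we can define $M^*=M_n^*$ by

$$M^*x_t=Ay_{t-1}+B^*Z_t=y_t-r_t .$$

This predictor does not involve $S$. In general it is not the conditional mean of $y_t$.

## 4 Consistency and Calibration Results

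### 4.1 Consistency from One Trajectory

**Theorem 1 (Best-in-class consistency).** Suppose that Assumptions 1 and 2 hold. With probability tending to one, problem (3) has a minimizer. Every measurable choice of minimizer satisfies

$$\widehat M_n-M^*\to0\qquad\text{and}\qquad \frac{R_{{\rm SPO},n}(\widehat M_n)}{R^*_{{\rm SPO},n}}\to1\qquad\text{in probability.}$$

If $\zeta$ is a martingale difference sequence, then $M^*x_t$ is the conditional mean given the whole past. In that case SPO+ attains the Bayes decision risk up to a factor $1+o_P(1)$, however skewed the innovations are.

### 4.2 Calibration for All Feasible Regions

Let $p_{y_n}$ be the density of $y_n$, and define

$$\nu_n=\frac12\int p_{y_n}(y)\operatorname{tr}\big(\Sigma\,\nabla^2h(dy)\big).$$

**Theorem 2 (Optimal risks and linear calibration).** Under Assumptions 1 and 2, we have $\nu_n\asymp T^{-1/2}$ and

$$R^*_{{\rm SPO},n}\sim R_{{\rm SPO},n}(M^*)\sim\nu_n,\qquad R^*_{{\rm SPO+},n}\sim R_{{\rm SPO+},n}(M^*)\sim4\nu_n .$$

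Every sequence $M_n$ with $R_{{\rm SPO+},n}(M_n)=O(\nu_n)$ satisfies

$$R_{{\rm SPO},n}(M_n)-R^*_{{\rm SPO},n}\le\frac14\Big(R_{{\rm SPO+},n}(M_n)-R^*_{{\rm SPO+},n}\Big)+o(\nu_n). \tag{4}$$

If $l\ge2$, the constant $1/4$ cannot be lowered for any $S$.

Polyhedra and strongly convex sets therefore have the same calibration in this regime. By comparison, the polyhedral calibration function in [2, 3] is quadratic near zero and carries a factor exponentially small in $d$. Those bounds are nonasymptotic, whereas (4) is asymptotic.

## 5 Counterexamples

**Stable dynamics.** Persistence cannot be removed from Theorem 1.

**Theorem 3.** Let $d=l=1$ and $S=[-1,1]$. For every fixed $A=\rho\in(-1,1)$ and every $K>0$, there are innovations satisfying Assumption 1 for which every choice of minimizers obeys

$$\liminf_{n\to\infty}R_{{\rm SPO},n}(\widehat M_n)/R^*_{{\rm SPO},n}\ge K\qquad\text{almost surely.}$$

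Theorems 1 and 3 give the following dichotomy.

**Corollary 1.** Fix $\rho\in[-1,1]$ and let $A=\rho I$. The SPO+ autoregression is best-in-class consistent for all $d$, $l$, $S$ and all innovations satisfying Assumption 1 if and only if $|\rho|=1$.

**Unrestricted predictors.** Persistence does not restore Fisher consistency pointwise.

**Proposition 1.** Let $d=1$, $A=1$ and $S=[-1,1]$. Let the innovations be i.i.d. with median $\mu$ and satisfy Assumption 1. Consider the predictor that minimizes the conditional SPO+ risk at every history. The ratio of its SPO risk to $R^*_{{\rm SPO},n}$ tends to $1+\mu^2/\operatorname{Var}(u_1)$.

Theorem 1 therefore cannot be deduced from pointwise calibration. It depends on the linear class, which forces one set of coefficients to serve all positions of the cost relative to the decision boundary.

## 6 Conclusions and Future Directions

Averaging over a persistent cost process turns both the SPO loss and its surrogate into weighted squared errors. As a result, SPO+ becomes best-in-class without symmetry or correct specification. The same fact limits the benefit of decision-focused training: one predictor, determined by $A$ and second moments, is asymptotically optimal for all feasible regions at once. Natural next steps are rates for the $o(\nu_n)$ terms, and cointegrated systems in which only some modes are persistent.

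## Appendix A. Averaging along the Trajectory

Throughout the proofs, $n$ is large and the positive constants $c,C$ do not depend on $n$ or $t$. A centered Gaussian vector has *scale* $s$ if its covariance lies between $cs^2I$ and $Cs^2I$. For a convex function $f$, let $D_f$ be its Bregman divergence, which is defined for almost every second argument. Put

$$\Theta_a(y)=\sup_{|\Delta|\le a}D_f(y+\Delta,y).$$

The map $\Delta\mapsto D_f(y+\Delta,y)$ is nonnegative and convex. Hence, for $|\Delta|,|\Delta'|\le a$,

$$|D_f(y+\Delta,y)-D_f(y+\Delta',y)|\le|\Delta-\Delta'|\,\Theta_{2a}(y)/a. \tag{5}$$

**Lemma 1.** Let $f$ be convex and $C$-Lipschitz, let $G$ have scale $s$, and put $\kappa=1+|G|/s$. For all $x$, $a>0$ and $p\ge0$,

$$\mathbb E[\kappa^p\Theta_{a\kappa}(x+G)]\le C_pa^2/s .$$

If $f$ is smooth, then also $\mathbb E[\kappa^p\operatorname{tr}\nabla^2f(x+G)]\le C_p/s$.

*Proof.* If $\varphi$ is a Gaussian density of scale $s$, then $\|\nabla^2(f*\varphi)\|\le C\|\nabla\varphi\|_{L^1}\le C/s$. The density of $G$, multiplied by $\kappa^p$, is at most $C_p$ times the density of $2G$. This proves the second claim.

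The ball of radius $a$ lies in the convex hull of the points $\pm a\sqrt d\,\mathbf e_i$. Therefore

$$\Theta_a(y)\le\sum_{i=1}^d\big[f(y+a\sqrt d\,\mathbf e_i)+f(y-a\sqrt d\,\mathbf e_i)-2f(y)\big].$$

The same two bounds now give $\mathbb E[\kappa^p\Theta_a(x+G)]\le C_pa^2/s$. Finally, use $\kappa^p\Theta_{a\kappa}\le\sum_{j\ge1}j^{-4}\kappa^{p+4}\Theta_{a(j+1)}$. ∎

Some linear maps, such as positive scalars, do not change decisions. To describe them, define the linear space

$$\mathcal E=\{E\in\mathbb R^{d\times d}:\ \nabla^2h(dy)\,Ey=0\}.$$

We also fix the cutoff $\chi(y)=(1-|y|)_+$.

**Lemma 2.**

(i) We have $\int\chi\,V^\top\nabla^2h\,V>0$ if $V$ is a nonzero constant vector field, or if $V(y)=Fy$ with $F\notin\mathcal E$.

(ii) Each $E\in\mathcal E$ has a real spectral decomposition $E=\sum_i\lambda_iP_i$, with $P_i^\top\nabla^2h\,P_j=0$ for $i\ne j$. If $Q=I+sE$ has positive eigenvalues, then $\sigma(Qy)=\sigma(y)$ almost everywhere and $\nabla^2(h\circ Q)=Q^\top\nabla^2h$.

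*Proof.* (i) Suppose that the integral vanishes. By semidefiniteness, $\nabla^2h\,V=0$ on the open unit ball, and by homogeneity this holds everywhere. For $V(y)=Fy$, this says that $F\in\mathcal E$. For $V\equiv v$, it says that $\partial_vh$ is constant. Then $h(v)+h(-v)=0$, so $S$ has zero width in direction $v$. Both conclusions are excluded.

(ii) The distributional gradient of $y\mapsto\sigma(y)^\top Ey$ is $\nabla^2h\,Ey+E^\top\nabla h=E^\top\nabla h$. Its Hessian $E^\top\nabla^2h$ must be symmetric, so $E^\top\nabla^2h=\nabla^2h\,E$. Integrating against $\chi$ and using (i), we see that $E$ is self-adjoint for a positive definite inner product. This gives the decomposition.

Each $P_i$ is a polynomial in $E$, so $P_i^\top\nabla^2h\,P_j=\nabla^2h\,P_iP_j=0$ for $i\neq j$. Thus $h(y)=\sum_ih(P_iy)$. Each summand is positively homogeneous, so $\partial h(Qy)=\partial h(y)$, and this set is a singleton almost everywhere. It follows that $\nabla(h\circ Q)=Q^\top\nabla h$ almost everywhere. Differentiating gives the last claim. ∎

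**Separating the time scales.** Put

$$L=\sqrt T,\qquad L_t=\sqrt{\min(t,T)},\qquad m=\lfloor T^{1/4}\rfloor,\qquad b=\lfloor T^{1/16}\rfloor .$$

Then $b\to\infty$, $b/\sqrt m\to0$, $m/L\to0$, and $\sum_{t\le n}L_t^{-1}\le3n/L$. For $2m\le t\le n$, write $y_t=c_t+g_t+e_t$ and $c_t=G_t+\xi_t$, where

$$G_t=\sum_{m\le j<t}A^j\omega_{t-j},\qquad \xi_t=\sum_{b\le j<t}A^j\zeta_{t-j},$$

$$g_t=\sum_{l\le j<m}A^j\omega_{t-j},\qquad e_t=\sum_{0\le j<l}A^j\omega_{t-j}+\sum_{0\le j<b}A^j\zeta_{t-j}.$$

The three objects $G_t$, $g_t$ and $(\zeta,W_t,e_t)$ are independent. By Assumption 2, $G_t$ has scale $L_t$ and $g_t$ has scale $\sqrt m$. The density $\gamma$ of $g_t$ does not depend on $t$. By (2), $\mathbb E|\xi_t|^4\le CL_t^4$ and $\mathbb E|e_t|^4\le Cb^4$.

Define $H_t=\nabla^2(h*\gamma)(c_t)$. Lemma 1 and its proof give

$$\operatorname{tr}H_t\le C,\qquad \mathbb E\big[(1+|c_t|/L)^2\operatorname{tr}H_t\big]\le C/L_t. \tag{6}$$

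**Lemma 3 (Averaging).** Let $f$ be convex and $C$-Lipschitz, and let $\|F_1\|,\|F_2\|\le C$. Put

$$X_t=D_f\big(y_t+F_1y_t/L+F_2W_t,\ y_t\big),$$

$$q_t=\tfrac12\operatorname{tr}\Big[\nabla^2(f*\gamma)(c_t)\big(F_1c_tc_t^\top F_1^\top/L^2+F_2\Gamma F_2^\top\big)\Big].$$

Then, uniformly over such deterministic $f,F_1,F_2$,

$$L\,|\mathbb EX_n-\mathbb Eq_n|\to0,\qquad \frac Ln\,\mathbb E\Big|\sum_{t=l+1}^nX_t-\sum_{t=2m}^nq_t\Big|\to0 .$$

*Proof.* Fix $t\ge2m$. The variable

$$a_t=1+|W_t|+|\xi_t|/L+|g_t|/\sqrt m+|e_t|/b$$

is independent of $G_t$ and has a bounded fourth moment. Let $\Delta=F_1y_t/L+F_2W_t$ and $\Delta'=F_1c_t/L+F_2W_t$. Both have norm at most $\bar a=Ca_t(1+|G_t|/L_t)$. Since $X_t\le\min\{C\bar a,\Theta_{\bar a}(y_t)\}$, Lemma 1 applied to $G_t$ gives

$$\mathbb EX_t^2\le C/L_t. \tag{7}$$

*Step 1: replace $\Delta$ by $\Delta'$.* We have $|\Delta-\Delta'|\le C\bar a\sqrt m/L$. By (5) and Lemma 1, replacing $X_t$ by $D_f(y_t+\Delta',y_t)$ costs at most $C\sqrt m/(LL_t)$ in mean absolute error.

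*Step 2: integrate out $g_t$.* Since $\Delta'$ does not involve $g_t$, the result is

$$\int_0^1(1-s)\,\Delta'^\top\nabla^2(f*\gamma)(c_t+e_t+s\Delta')\,\Delta'\,ds. \tag{8}$$

Let $\gamma'$ be the density of $2g_t$. Then $|\nabla\gamma|\le C\gamma'/\sqrt m$, so the derivative of $\nabla^2(f*\gamma)$ is bounded pointwise by $Cm^{-1/2}\operatorname{tr}\nabla^2(f*\gamma')$. Hence (8) differs from $\frac12\Delta'^\top\nabla^2(f*\gamma)(c_t)\Delta'$ by at most

$$\frac{Cb\,\bar a^3}{\sqrt m}\int_0^1\!\!\int_0^1\operatorname{tr}\nabla^2(f*\gamma')\big(c_t+s'(e_t+s\Delta')\big)\,ds\,ds' .$$

The argument of the Hessian is $(I+ss'F_1/L)G_t$ plus a vector independent of $G_t$. By Lemma 1, the expected error is at most $Cb/(\sqrt m\,L_t)$.

*Step 3: average over $W_t$.* Let $\mathcal G_t$ be generated by $(\omega_j)_{j\le t-m}$ and $(\zeta_j)_{j\le t-b}$. It contains $c_t$. Put

$$\eta_t=\big|\mathbb E[W_t\mid\mathcal G_t]\big|+\big\|\mathbb E[W_tW_t^\top\mid\mathcal G_t]-\Gamma\big\| .$$

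This is a function of $\zeta$ whose law does not depend on $t$. A $\beta$-mixing process has a trivial past tail, so reverse martingale convergence gives $\mathbb E\eta_t^2\to0$.

The matrix $\mathbb E[\Delta'\Delta'^\top\mid\mathcal G_t]$ differs from $F_1c_tc_t^\top F_1^\top/L^2+F_2\Gamma F_2^\top$ by at most $C(1+|c_t|/L)\eta_t$. By Lemma 1 and Cauchy–Schwarz, the resulting expected error is $o(1)/L_t$. The three steps together give, uniformly in $t$,

$$\mathbb E\big|\mathbb E[X_t\mid\mathcal G_t]-q_t\big|=o(1)/L_t. \tag{9}$$

Taking $t=n$ proves the first claim.

*Step 4: sum over $t$.* The variable $X_t$ is $\mathcal G_{t+m}$-measurable. Thus the differences $X_t-\mathbb E[X_t\mid\mathcal G_t]$ are uncorrelated at lags of at least $m$. By (7), their sum multiplied by $L/n$ has variance at most $CmL/n\le Cm/L\to0$. The errors (9), summed and multiplied by $L/n$, also tend to zero. Each term with $t<2m$ has $\mathbb EX_t\le C$, and $mL/n\to0$. ∎

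The next lemma shows that one trajectory sees the curvature of $h$ in every relevant direction.

**Lemma 4 (Nondegeneracy).** Let $\mathcal V$ be either the space of constant vector fields or the space of fields $V(y)=Fy$ with $F\in\mathcal E^\perp$, normed by their coefficients. Put $\alpha_t(V)=V(c_t/L)^\top H_tV(c_t/L)$.

(i) We have $L\,\mathbb E\alpha_n(V)\ge c|V|^2$ for all $V\in\mathcal V$.

(ii) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, with probability at least $1-\varepsilon$,

$$\frac Ln\sum_{t=2m}^n\alpha_t(V)\ge c_\varepsilon|V|^2\qquad\text{for all }V\in\mathcal V .$$

*Proof.* Suppose that $k/m\to\infty$, that $G$ has scale $\sqrt k$, and that $|x|\le K\sqrt k$. The density of $z=(x+G)/\sqrt k$ is bounded below on the unit ball, by a constant depending on $K$. By homogeneity, $\sqrt k\,\nabla^2(h*\gamma)(\sqrt k\,\cdot)$ is a mollification of $\nabla^2h$ at scale $\sqrt{m/k}\to0$. Lemma 2(i) and the finite dimension of $\mathcal V$ therefore give

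$$\sqrt k\;\mathbb E\big[\chi(z)\,V(z)^\top\nabla^2(h*\gamma)(x+G)\,V(z)\big]\ge c_K|V|^2 \tag{10}$$

for large $n$. Part (i) follows by taking $k=T$ and $x=\xi_n$, with $K$ so large that $\mathbb P(|\xi_n|\le KL)\ge1/2$.

*One window.* Consider an interval $(t_0,t_0+2k]$ of sample times, with $k\le T/4$, $k/m\to\infty$ and $\min(t_0+2k,T)\le5k$. With sums taken over its second half, define

$$Y(V)=\frac1{\sqrt k}\sum_t\chi\Big(\frac{c_t}{\sqrt k}\Big)V\Big(\frac{c_t}{\sqrt k}\Big)^{\!\top}H_t\,V\Big(\frac{c_t}{\sqrt k}\Big),\qquad \bar Y=\frac1{\sqrt k}\sum_t\operatorname{tr}H_t .$$

Then $Y(V)\le\bar Y|V|^2$. Let $\mathcal H$ be generated by all of $\zeta$ and by $(\omega_j)_{j\le t_0}$. Given $\mathcal H$, each $c_t$ in the sum equals its conditional mean $\mu_t$ plus a Gaussian vector of scale $\sqrt k$. Also $\mathbb E|\mu_t|^2\le Ck$.

Call the window *good* if $|\mu_t|\le K\sqrt k$ for at least half of these $t$. This event belongs to $\mathcal H$ and fails with probability at most $C/K^2$. On it, (10) gives $\mathbb E[Y(V)\mid\mathcal H]\ge c_K|V|^2/2$.

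Next take $t'<t$ in the sum, and condition on $\zeta$ and $(\omega_j)_{j\le t'-m}$. This determines $H_{t'}$ and leaves in $c_t$ a Gaussian part of scale $\sqrt{t-t'}$. Two applications of Lemma 1 give

$$\mathbb E[\operatorname{tr}H_{t'}\operatorname{tr}H_t\mid\mathcal H]\le C\big(k(t-t')\big)^{-1/2}.$$

Together with $\operatorname{tr}H_t\le C$, this yields $\mathbb E[\bar Y^2\mid\mathcal H]\le C$. By the Paley–Zygmund inequality, there is $\delta=\delta(K)>0$ such that $\mathbb P(Y(V)\ge\delta\mid\mathcal H)\ge\delta$ on a good window, for each unit $V$.

*Several windows.* Take $J$ disjoint windows, with $J$ fixed. We have three bounds.

- Fewer than $J/2$ windows are good with probability at most $C/K^2$.
- For a fixed unit $V$, the probability that at least $J/2$ windows are good and all windows have $Y(V)<\delta$ is at most $(1-\delta)^{J/2}$. This follows by conditioning in time order.
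- The sum of the $J$ variables $\bar Y$ exceeds $J^2$ with probability at most $C/J$.

A $\delta/(4J^2)$-net of the unit sphere of $\mathcal V$ has size polynomial in $J$. Choose $K$ large, then $J$ large, and take a union bound over the net. With probability at least $1-\varepsilon/2$, the sum of the $J$ quadratic forms $Y$ is at least $\delta|V|^2/2$ for all $V$. If all windows have $k\ge c_JT$, it follows that

$$\sum_{t\text{ in these windows}}\alpha_t(V)\ge c'_\varepsilon L|V|^2 . \tag{11}$$

If $n<JT$, use the windows $(k_i,3k_i]$ with $k_i=\lfloor4^{-i}T\rfloor$ for $1\le i\le J$. Then (11) proves (ii), since $L^2/n\ge1/J$.

If $n\ge JT$, take $\lfloor n/(JT)\rfloor$ disjoint groups of $J$ windows, each with $k=\lfloor T/4\rfloor$. By Markov's inequality, (11) holds for at least half of the groups with probability at least $1-\varepsilon$. Summing over those groups proves (ii). ∎

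## Appendix B. Calibration and Consistency

We have $\int p_{y_n}\,d\nabla^2h=\mathbb E\nabla^2(h*\gamma)(c_n+e_n)$. The derivative bound in Step 2 of Lemma 3 removes $e_n$ at a cost of $o(1/L)$. Together with (6) and Lemma 4(i), this gives

$$\nu_n=\tfrac12\mathbb E\operatorname{tr}(H_n\Sigma)+o(1/L)\asymp1/L. \tag{12}$$

We first bound the nonconvex SPO risk from below over the whole class.

**Lemma 5.** Every sequence of matrices $M_n$ satisfies $R_{{\rm SPO},n}(M_n)\ge(1-o(1))\nu_n$.

*Proof.* Write $W=(u,Z)$ for $W_n$. Let $\varphi_n$ be the density of $(G_n+g_n)/L$, which has scale one. Put $p_n(z)=\mathbb E\varphi_n(z-\xi_n/L)$, so that $L\,\mathbb EH_n=\int p_n\,d\nabla^2h$. The conditional density of $y_n/L$ given $W$ is

$$p_n(z\mid W)=\mathbb E[\varphi_n(z-(\xi_n+e_n)/L)\mid W].$$

The $\varphi_n$ are uniformly bounded and uniformly Lipschitz. With $\beta(\cdot)$ denoting the mixing coefficients of $\zeta$, we get

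$$\mathbb E\sup_z|p_n(z\mid W)-p_n(z)|\le C\big(b/L+\beta(b-l+1)\big)\to0. \tag{13}$$

Fix a small $\varepsilon>0$, and put $\tilde p_n=(p_n-\varepsilon)_+$ and $\widetilde H_n=\int\tilde p_n\,d\nabla^2h$. Since $\xi_n/L$ is tight, the $\tilde p_n$ are supported in a common ball. They are also uniformly Lipschitz. The two bounds at the start of the proof of Lemma 1 give $\int|z|\,p_n(z)\operatorname{tr}\nabla^2h(dz)\le C$. Splitting the integral at a large radius shows that

$$\sup_n\|\widetilde H_n-L\,\mathbb EH_n\|\to0\qquad\text{as }\varepsilon\to0. \tag{14}$$

Let $\pi_n(y)=L^{-d}\tilde p_n(y/L)$. By (13), there are sets $\mathcal W_n\subset\{|W|\le\sqrt L\}$, with probability tending to one, on which $\sup_z|p_n(z\mid W)-p_n(z)|\le\varepsilon/2$. For $W\in\mathcal W_n$ and $|v|\le C\sqrt L$, the conditional density of $y_n$ at $y+v$ is then at least $\pi_n(y)$. For the same $v$, Taylor's formula and homogeneity give

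$$\begin{aligned}
L\int D(y+v,y)\,\pi_n(y)\,dy&=\int_0^1(1-s)\,v^\top\Big[\int\tilde p_n(z-sv/L)\,\nabla^2h(dz)\Big]v\,ds\\
&=\tfrac12v^\top\widetilde H_nv+o(1)|v|^2 .
\end{aligned}\tag{15}$$

Because $A$ is invertible, we can write $M_nx_n=\Lambda_n(y_n-u)+\Xi_nZ$. After passing to subsequences, there are two cases.

*Case 1: $\Lambda_n$ is invertible and $\Lambda_n^{-1}\Xi_n$ is bounded.* Let $U$ be $u-\Lambda_n^{-1}\Xi_nZ$ minus its conditional mean given $W\in\mathcal W_n$. The forecast is a function of $y'=y_n-U$, so $\sigma(M_nx_n)=\psi(y')$ for some function $\psi$. We have $\psi(y')^\top y'\le h(y')$ and $\mathbb E[U1_{\mathcal W_n}]=0$. Since the loss is nonnegative,

$$\begin{aligned}
R_{{\rm SPO},n}(M_n)&\ge\int\pi_n(y')\,\mathbb E\big[\big(h(y'+U)-\psi(y')^\top(y'+U)\big)1_{\mathcal W_n}\big]\,dy'\\
&\ge\int\pi_n(y')\,\mathbb E\big[D(y'+U,y')1_{\mathcal W_n}\big]\,dy' .
\end{aligned}$$

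By the definition of $B^*$, we have $\mathbb E[UU^\top1_{\mathcal W_n}]\succeq\Sigma-o(1)I$. So (15) gives

$$L\,R_{{\rm SPO},n}(M_n)\ge\tfrac12\operatorname{tr}(\widetilde H_n\Sigma)-o(1).$$

Now use (12) and (14), and let $\varepsilon\to0$.

*Case 2: $\Lambda_n$ is singular, or $\|\Lambda_n^{-1}\Xi_n\|\to\infty$.* For any fixed $K$, there are $v_n$ with $|v_n|=K$ and $z_n\to0$ such that $2\Lambda_nv_n+\Xi_nz_n=0$. The two outcomes $(y-v_n,u,Z)$ and $(y+v_n,u,Z+z_n)$ lead to the same decision. Their losses therefore sum to at least

$$h(y+v_n)+h(y-v_n)-2h(y)=D(y+v_n,y)+D(y-v_n,y).$$

The vector $W$ has a fixed density $\varpi$. By continuity of translation in $L^1$, the minimum of $\varpi1_{\mathcal W_n}$ and its translate by $(0,z_n)$ has integral tending to one. Integrate the last bound against this minimum times $\pi_n(y)$. By (14), (15) and Lemma 4(i),

$$2L\,R_{{\rm SPO},n}(M_n)\ge v_n^\top\widetilde H_nv_n-o(1)\ge cK^2-o(1).$$

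Since $K$ is arbitrary, the lemma follows. ∎

**Local coordinates.** The linear map $x_t\mapsto(M^*x_t,Z_t)$ is invertible. Every $M$ therefore has a unique representation

$$Mx_t=(I+E+F/L)M^*x_t+BZ_t,\qquad E\in\mathcal E,\quad F\in\mathcal E^\perp .$$

The map from $\theta=(E,F,B)$ to $M$ is affine and sends $0$ to $M^*$. We have

$$Mx_t-y_t=Ey_t+N_t,\qquad N_t=Fy_t/L-(I+E+F/L)r_t+BZ_t .$$

For $a\ge2$, let $\mathcal K_a$ be the set of $\theta$ such that $|\theta|\le a$ and every eigenvalue of $I+2E$ is at least $1/a$. It contains the ball $|\theta|\le1/4$. For $\theta\in\mathcal K_a$ and $s\in[0,2]$, the matrix $Q_s=I+sE$ has positive eigenvalues and a uniformly bounded inverse. By Lemma 2(ii), almost surely,

$$X_t(\theta,s):=D\big(y_t+s(Mx_t-y_t),\,y_t\big)=D_{h\circ Q_s}\big(y_t+sQ_s^{-1}N_t,\,y_t\big).$$

The SPO+ loss is $X_t(\theta,2)$. Since $\nabla^2(h\circ Q_s)=Q_s^\top\nabla^2h$ and $\mathbb E\,r_tZ_t^\top=0$, Lemma 3 applies with

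$$q_t(\theta,s)=\frac{s^2}2\operatorname{tr}\big[H_tQ_s^{-1}\Pi_t\big],\qquad \Pi_t=\frac{Fc_tc_t^\top F^\top}{L^2}+(I+E)\Sigma(I+E)^\top+B\Gamma_ZB^\top .$$

Here we have dropped $F/L$ from the coefficient of $r_t$. By (6), this does not affect either conclusion of Lemma 3.

By Lemma 2(ii), for any function $\phi$ on the spectrum of $E$,

$$H_t\,\phi(E)=\sum_i\phi(\lambda_i)P_i^\top H_tP_i. \tag{16}$$

The identity $(1+\lambda)^2/(1+2\lambda)=1+\lambda^2/(1+2\lambda)$ now yields

$$q_t(\theta,2)=2\operatorname{tr}(H_t\Sigma)+2\operatorname{tr}\Big[H_t(I+2E)^{-1}\Big(\frac{Fc_tc_t^\top F^\top}{L^2}+E\Sigma E^\top+B\Gamma_ZB^\top\Big)\Big]. \tag{17}$$

The second term is nonnegative on $\mathcal K_a$. For $|\theta|\le1/4$, we also have $H_t(I+2E)^{-1}\succeq\frac23H_t$.

**Proof of Theorem 2.** We recover the SPO loss from a directional derivative, as is also done in [6]. For a forecast $\hat y$,

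$$D(y,\hat y)+D(\hat y,y)=(\sigma(\hat y)-\sigma(y))^\top(\hat y-y).$$

The right side is a subgradient of $s\mapsto D(y+s(\hat y-y),y)$ at $s=1$.

By Lemma 3, the convex function $s\mapsto L\,\mathbb EX_n(\theta,s)$ is within $o(1)$ of $L\,\mathbb Eq_n(\theta,s)$, uniformly on $\mathcal K_a\times[0,2]$. By (6), the latter has a uniformly bounded second derivative in $s$. Comparing difference quotients shows that every subgradient of the first function at $s=1$ is within $o(1)$ of the derivative of the second.

For $s^2/(2(1+s\lambda))$, the derivative minus the value at $s=1$ is $1/(2(1+\lambda)^2)$. Thus, uniformly on $\mathcal K_a$,

$$\begin{aligned}
R_{{\rm SPO},n}(M)&=\tfrac12\,\mathbb E\operatorname{tr}\big[H_n(I+E)^{-2}\Pi_n\big]+o(1/L),\\
R_{{\rm SPO+},n}(M)&=2\,\mathbb E\operatorname{tr}\big[H_n(I+2E)^{-1}\Pi_n\big]+o(1/L).
\end{aligned}\tag{18}$$

At $\theta=0$, these are asymptotic to $\nu_n$ and $4\nu_n$. Lemma 5 then gives $R^*_{{\rm SPO},n}\sim\nu_n$.

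To treat matrices outside $\mathcal K_a$, consider the convex function

$$\Phi_n(\theta)=L\big(R_{{\rm SPO+},n}(M)-R_{{\rm SPO+},n}(M^*)\big),\qquad \Phi_n(0)=0 .$$

By (17) and Lemma 4(i), $\Phi_n\ge c$ on the sphere $|\theta|=1/4$. By convexity, $\Phi_n(\theta)\ge c|\theta|$ outside that sphere.

Suppose next that $|\theta|\le a$ but $I+2E$ has an eigenvalue below $1/a$. Shrink $\theta$ toward zero until the smallest eigenvalue equals $1/a$. At the resulting point $\theta'\in\mathcal K_a$, the corresponding eigenvalue $\lambda_i$ satisfies $|\lambda_i|\ge1/4$, and $\|P_i\|\ge1$. By (16), (17) and Lemma 4(i),

$$\Phi_n(\theta')\ge2a\lambda_i^2\,L\,\mathbb E\operatorname{tr}(P_i^\top H_nP_i\Sigma)-o(1)\ge ca-o(1).$$

Convexity gives $\Phi_n(\theta)\ge\Phi_n(\theta')$. So for each $a$ and all large $n$, we have $\Phi_n\ge ca$ outside $\mathcal K_a$, with $c$ independent of $a$. Inside $\mathcal K_a$, (17) gives $\Phi_n\ge-o(1)$.

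It follows that $R^*_{{\rm SPO+},n}\sim4\nu_n$, and that any sequence with SPO+ risk $O(\nu_n)$ eventually lies in a fixed $\mathcal K_a$. There, (16), (18) and the inequality $(1+\lambda)^2\ge1+2\lambda$ give

$$R_{{\rm SPO},n}(M)\le\tfrac14R_{{\rm SPO+},n}(M)+o(\nu_n).$$

Subtracting the optimal risks proves (4). For sharpness, take $E=F=0$ and a fixed $B\ne0$. By (18), both excess risks have order $\nu_n$, and their ratio tends to $1/4$. ∎

**Proof of Theorem 1.** We use the convexity argument of Pollard [11]. Put

$$\Psi_n(\theta)=\frac Ln\sum_{t=l+1}^n\ell_{\rm SPO+}(Mx_t,y_t),\qquad \bar\Psi_n(\theta)=\frac Ln\sum_{t=2m}^nq_t(\theta,2).$$

By Lemma 3, $\Psi_n(\theta)-\bar\Psi_n(\theta)\to0$ in probability for each $|\theta|\le1/4$. By (6), the supremum and the Lipschitz constant of $\bar\Psi_n$ on this ball are $O_P(1)$.

The function $\Psi_n$ is nonnegative and convex, and it is $O_P(1)$ at the vertices of a cube inscribed in the ball. It is therefore $O_P(1)$-Lipschitz on a fixed smaller ball $|\theta|\le\delta_0$. Passing through finite nets gives

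$$\sup_{|\theta|\le\delta_0}|\Psi_n(\theta)-\bar\Psi_n(\theta)|\to0\qquad\text{in probability.}$$

By (17) and Lemma 4(ii), applied to both spaces $\mathcal V$, with probability at least $1-2\varepsilon$ we have

$$\bar\Psi_n(\theta)-\bar\Psi_n(0)\ge c\,c_\varepsilon|\theta|^2\qquad\text{for all }|\theta|\le\delta_0 .$$

Fix $\delta\in(0,\delta_0]$. With probability at least $1-2\varepsilon-o(1)$, we thus have $\Psi_n>\Psi_n(0)$ on the whole sphere $|\theta|=\delta$. By convexity, global minimizers then exist and all lie inside that sphere.

Since $\varepsilon$ and $\delta$ are arbitrary, $\hat\theta_n\to0$ in probability. The matrices of $x_t\mapsto(M^*x_t,Z_t)$ are bounded in $n$, so $\widehat M_n-M^*\to0$. By (6) and (18), $R_{{\rm SPO},n}(\widehat M_n)/\nu_n\to1$ in probability. Theorem 2 completes the proof. ∎

## Appendix C. Proofs of the Counterexamples

In this appendix, $h(y)=|y|$ and $\sigma(y)=\operatorname{sign}y$ for $y\neq0$.

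**Proof of Theorem 3.** Fix $0<\delta<\min(1/3,1/K)$. Let $z_t$ be the stationary Markov chain on the cycle

$$\delta\to1\to-\delta\to-1\to\delta$$

that advances with probability $1-\delta$ and otherwise stays in place. Then $\zeta_t=z_t-\rho z_{t-1}$ satisfies Assumption 1. Direct calculation gives

$$\mathbb E[z_0\operatorname{sign}z_1]=\frac{3\delta-1}2,\qquad 2\,\mathbb E\big[|z_1|1_{z_0z_1<0}\big]=\delta(1-\delta),\qquad 2\,\mathbb E\big[|z_1|1_{z_0z_1>0}\big]=1+\delta^2 .$$

The stationary solution of (1) is $\bar y_t=z_t+\sum_{j\ge0}\rho^j\omega_{t-j}$. As $\Omega\to0$, the three expectations for $\bar y$ converge to those above. Fix $\Omega$ so small that the first is negative and the third exceeds $K$ times the second.

The process $\bar y$ is ergodic and has a bounded marginal density, and $y_t-\bar y_t=-\rho^t\bar y_0$. By Borel–Cantelli, $y_t$ and $\bar y_t$ eventually have the same sign. The derivative of the objective in (3) at $M=0$ is

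$$-\frac4{n-1}\sum_{t=2}^ny_{t-1}\operatorname{sign}y_t .$$

By the ergodic theorem, it converges almost surely to a positive number. Hence all minimizers are eventually negative.

The SPO risk of a nonzero $M$ depends only on its sign. It converges to the third expectation when $M<0$, and to the second when $M>0$. This proves the claim. ∎

**Proof of Proposition 1.** Given $y_{n-1}=x$, the conditional SPO+ risk has derivative

$$4\big[\mathbb P(x+u_n<2\hat y)-\mathbb P(x+u_n>0)\big]$$

in $\hat y$. Its minimizer therefore has the sign of $x+\mu$.

Let $p$ be the density of $y_{n-1}$. Because of the Gaussian component and (2), we have $p(0)\asymp n^{-1/2}$ and $\|p'\|_\infty=O(1/n)$. For any fixed $\mu'$, a forecast with the sign of $x+\mu'$ has SPO risk

$$\mathbb E\int2|x+u_n|\,1_{(x+u_n)(x+\mu')<0}\,p(x)\,dx=p(0)\,\mathbb E(u_n-\mu')^2+O(1/n).$$

The choice $\mu'=0$ is the Bayes rule and belongs to the linear class. Comparing it with $\mu'=\mu$ gives the stated limit. ∎

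## Appendix D. Discussion of the Limitations

The results are asymptotic, with $d$, $l$, $S$ and the innovation law fixed. The convergence is not claimed to be uniform as $\Omega\to0$, and we have not removed the Gaussian component. Assumption 2 excludes cointegration and higher orders of integration. The innovations must be stationary, so observation noise that grows with the level of the cost, as in the experiments of [3], is not covered.
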